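# Sharp Complexity of Gradient Methods with Constant Nonnegative Momentum Weights for Non-Convex Functions with Lipschitz Hessian and Bounded Sublevel Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study deterministic methods that add to a gradient step a fixed combination of $m$ exponential averages of earlier steps, with nonnegative weights of sum at most one. The objective may be non-convex and of any dimension. It has a Lipschitz gradient, a Lipschitz Hessian and an initial sublevel set of bounded diameter. The method starts from rest and must evaluate a gradient of relative size $\varepsilon$. With the best constant parameters, the worst-case number of iterations is, up to absolute constants,
$$\sqrt{\min\{m,\ln(1/\varepsilon)\}}\;\varepsilon^{-(7m+2)/(4m+1)}.$$
Thus a linear recursion with logarithmic memory comes within a factor $\sqrt{\ln(1/\varepsilon)}$ of the bound $\varepsilon^{-7/4}$ known for restarted methods. The case $m=1$ is the two-step method with two momentum parameters satisfying $\beta_2(1-\beta_1)\le\beta_1$. Its optimal exponent is $9/5$, and it rises to $11/6$ if $\beta_2$ must stay bounded. On this class, a free second parameter therefore gives a polynomial gain over every constant tuning of the heavy ball and Nesterov methods.

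**Keywords:** non-convex optimization; momentum; heavy ball method; worst-case complexity

## 1. Introduction

Momentum methods are applied to many non-convex problems, usually with constant parameters and without safeguards. The heavy ball method (HBM) of Polyak [1] and the method of Nesterov [2] belong to a family with two momentum parameters $\beta_1,\beta_2$, introduced by Lessard et al. [3]. Krivovichev and Sergeeva [4] asked what the second parameter contributes. They found no gain in the optimal rate on quadratics. However, they interpreted $\beta_2$ as additional damping and observed faster convergence on non-quadratic and non-convex examples, with values of $\beta_2$ up to 15.

For smooth strongly convex functions, the role of $\beta_2$ is now well understood. Goujaud et al. [5] proved that the HBM does not accelerate on this class. Pasechnyuk-Vilensky and Takáč [6] showed that acceleration asymptotically requires $\beta_2\ge1/2$, and that the best rate occurs as $\beta_2\to1/2$. A partial acceleration of the HBM, for a Lipschitz Hessian and a bounded initial gap, was obtained in [7].

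For non-convex functions, convergence of momentum methods was studied by Zavriev and Kostyuk [8] and by Josz et al. [9]. Gradient descent may need essentially $\varepsilon^{-2}$ iterations to reach a gradient of size $\varepsilon$, even if the Hessian is Lipschitz [10]. Carmon et al. [11] and Jin et al. [12] reduced the exponent to $7/4$ by testing for negative curvature. Li and Lin [13] and Marumo and Takeda [14] obtained $O(\varepsilon^{-7/4})$ with restarts.

Okamura et al. [15] proved the same bound for time averages of the heavy ball differential equation. They asked whether additional mechanisms are needed in discrete time, and whether averaging the trajectory can be avoided. Ushiyama and Sato [16] replaced restarts by a momentum that depends on the observed velocity. Hermant et al. [17] used random parameters and an averaged output. We know of no published bound below $\varepsilon^{-2}$ for a deterministic linear recursion with constant coefficients.

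This paper determines the complexity of a natural family of such recursions, for functions with a Lipschitz Hessian and a bounded initial sublevel set. The family uses $m$ averages of past steps with nonnegative weights. Its optimal exponents are $9/5,\ 16/9,\ 23/13,\dots$ for $m=1,2,3,\dots$, and they tend to $7/4$. All bounds concern the points where the gradient is evaluated. The lower bounds hold within this family and allow the dimension to grow.

The mechanism is the damping of oscillations observed in [4], a discrete relative of Hessian-driven damping [18]. A fast trajectory in a bounded set has to turn. Damping of the turns can then absorb the energy error of the discretization. Combining several time scales to damp a wide band of frequencies is an idea known from aggregated momentum [19] and colored-noise thermostats [20].

Section 2 states the results and proves the upper bounds. Section 3 constructs the worst-case functions. Section 4 contains concluding remarks.

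## 2. Analysis of the Multi-Step Method

Let $|\cdot|$ be the Euclidean norm. The class $\mathcal G_{L,R}$ consists of all pairs $(f,y^0)$, with $f\in C^2(\mathbb R^d)$ and $d$ arbitrary, such that:

- the set $\{x: f(x)\le f(y^0)\}$ has diameter at most $R$;
- on the ball $|x-y^0|\le 2R$, the Hessian has norm at most $L$ and is $(L/R)$-Lipschitz.

Every coercive function with a locally Lipschitz Hessian belongs to such a class, for every starting point.

The two-step method of [3,4], started from $x^{-1}=x^0$, is
$$x^{k+1}=x^k-h\nabla f(y^k)+\beta_1(x^k-x^{k-1}),\qquad y^k=x^k+\beta_2(x^k-x^{k-1}).\tag{1}$$
We consider the range
$$h>0,\qquad 0\le\beta_1\le1,\qquad \beta_2\ge0,\qquad \beta_2(1-\beta_1)\le\beta_1.\tag{2}$$
The last inequality is condition (14) of [4]. It holds for the HBM ($\beta_2=0$) and for Nesterov's method ($\beta_2=\beta_1$).

The method with $m$ averages is
$$y^{k+1}=y^k-\eta\nabla f(y^k)+\sum_{j=1}^m\alpha_jp_{j,k},\qquad p_{j,k+1}=(1-\omega_j)p_{j,k}+\omega_j(y^{k+1}-y^k).\tag{3}$$
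Here $p_{j,0}=0$, $\eta>0$, $0<\omega_j\le1$, $\alpha_j\ge0$, and $\alpha_0:=1-\sum_{j\ge1}\alpha_j\ge0$. For $m=1$, this family coincides with (1)–(2) under the substitution
$$p_{1,k}=x^k-x^{k-1},\qquad \omega_1=\frac1{1+\beta_2},\qquad \eta=(1+\beta_2)h,\qquad \alpha_0=(1+\beta_2)(1-\beta_1).\tag{4}$$

For given parameters, let $N(\varepsilon)$ be the supremum over $\mathcal G_{L,R}$ of the least $k$ with $|\nabla f(y^k)|\le\varepsilon LR$. Let $N_m(\varepsilon)$ be the infimum of $N(\varepsilon)$ over the parameters of (3).

**Theorem 1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $m\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\sqrt{\bar m}\,\varepsilon^{-\frac{7m+2}{4m+1}}\le N_m(\varepsilon)\le C\sqrt{\bar m}\,\varepsilon^{-\frac{7m+2}{4m+1}},\qquad \bar m=\min\{m,\ln(1/\varepsilon)\}.$$
*In particular, $\inf_mN_m(\varepsilon)=\Theta\big(\varepsilon^{-7/4}\sqrt{\ln(1/\varepsilon)}\big)$.*

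**Theorem 2.** *For method (1), the infimum of $N(\varepsilon)$ over the range (2) is $\Theta(\varepsilon^{-9/5})$. If also $\beta_2\le\bar\beta$ for a fixed $\bar\beta\ge1$, the infimum is $\Theta(\varepsilon^{-11/6})$, with constants depending on $\bar\beta$. Nesterov's method attains the latter order.*

Replacing $f$ by $f(Rx)/(LR^2)$ and $\eta$ by $\eta L$, we assume $L=R=1$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Write $\Delta a_k=a_{k+1}-a_k$. Put $\omega_0=0$, $p_{0,k}=0$, and
$$g_k=\nabla f(y^k),\quad \delta_k=\Delta g_k,\quad v_k=y^{k+1}-y^k,\quad q_{j,k}=v_k-p_{j,k},\quad \zeta_j=\frac{\alpha_j}{\eta},$$
$$P_k=\sum_{j=1}^m\alpha_jp_{j,k},\qquad K_k=\sum_{j=1}^m\frac{\zeta_j}{2\omega_j}|p_{j,k}|^2,\qquad D_k=\sum_{j=0}^m\zeta_j|q_{j,k}|^2.$$
The numbers $\zeta_j$ determine $\eta=1/\sum_j\zeta_j$ and all $\alpha_j$. The method takes the form
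$$g_k=-\sum_{j=0}^m\zeta_jq_{j,k},\qquad \Delta p_{j,k}=\omega_jq_{j,k},\qquad v_k=-\eta g_k+P_k.\tag{5}$$
Expanding $\Delta|p_{j,k}|^2$ gives the energy identity
$$\langle g_k,v_k\rangle=-\Delta K_k-\sum_{j=0}^m\zeta_j\Big(1-\frac{\omega_j}2\Big)|q_{j,k}|^2.\tag{6}$$
With $\bar\omega=\max_j\omega_j$, Jensen's inequality gives
$$\eta|g_k|^2\le D_k,\qquad |\Delta P_k|^2\le\bar\omega^2\eta D_k,\qquad |P_k|^2\le2\bar\omega\eta K_k.\tag{7}$$
Relations (6) and (7) hold for every solution of the linear system (5), whatever its initial data.

Finally, let $z_{j,0}=y^0$ and $z_{j,k+1}=(1-\omega_j)z_{j,k}+\omega_jy^k$. Induction shows that
$$p_{j,k}=\omega_j(y^k-z_{j,k})=\Delta z_{j,k},\qquad z_{j,k+1}\in\operatorname{conv}\{y^0,\dots,y^k\}.\tag{8}$$

### 2.1. Convergence Conditions

Define the *damping profile*
$$\Phi(t)=\zeta_0+\sum_{j=1}^m\zeta_j\min\{1,t^2/\omega_j^2\},\qquad 0<t\le1.$$
For a sufficiently large absolute constant $C_0$, consider the condition
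$$\bar\omega\le\tfrac35,\qquad \Phi(t)\ge C_0t\quad\text{for all }0<t\le1.\tag{9}$$
Since $\Phi(1)=1/\eta$, it implies $\eta\le1/C_0$.

**Theorem 3.** *If $(f,y^0)\in\mathcal G_{1,1}$ and (9) holds, then for all $n\ge0$*
$$f(y^n)+\frac15\Big(K_n+\sum_{k<n}D_k\Big)\le f(y^0).\tag{10}$$
*Moreover, $|g_k|\le1$, $|v_k|\le1$, $\zeta_0\sum_k|v_k|^2\le5/2$, and $g_k\to0$.*

**Proof of Theorem 3.** (1) We argue by induction. Suppose that $f(y^k)\le f(y^0)$ for $k<n$. The sublevel set contains a minimizer, so $|g_k|\le1$ for $k<n$, and $f(y^0)-\min f\le1/2$. By (8), $|v_k|\le\eta+3/5\le1$ for $k<n$. Hence $y^0,\dots,y^n$ lie in the ball where the derivative bounds hold.

Put $S=\sum_{k<n}D_k$ and $E=K_n+S$. In this proof, sums run over $0\le k<n$, and $\|a\|^2=\sum|a_k|^2$.

(2) We bound $\sum|v_k|^3$ by a discrete form of the Gagliardo–Nirenberg argument [21]. Fix $j\ge1$, omit it from the notation, and let $a_k=|p_k|^2p_k$. Since $a_0=0$, summation by parts gives
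$$\sum|p_k|^4=\sum\langle a_k,\Delta z_k\rangle=-\sum_{k=1}^{n-1}\langle\Delta a_{k-1},z_k-z_n\rangle.$$
Here $|z_k-z_n|\le1$ by (8), and $|\Delta a_k|\le\frac32(|p_k|^2+|p_{k+1}|^2)\,\omega|q_k|$. The Cauchy–Schwarz inequality yields
$$\sum|p_k|^4\le9\omega^2\|q\|^2.$$
As $|v_k|\le2\max\{|q_k|,|p_k|\}$, it follows that
$$\sum\min\Big\{|v_k|^2,\frac{|v_k|^4}{\omega^2}\Big\}\le16\|q\|^2+\frac{16}{\omega^2}\sum|p_k|^4\le160\|q\|^2.$$
Multiply by $\zeta_j$, sum over $j$, and add the term $j=0$, for which $q_{0,k}=v_k$. By (9),
$$C_0\sum|v_k|^3\le\sum|v_k|^2\Phi(|v_k|)\le160S.\tag{11}$$

(3) Next we bound $\|\delta\|$. In this step, set $v_{-1}=\delta_{-1}=0$. Taylor's formula at $y^k$ gives
$$|\delta_k-\delta_{k-1}|\le|v_k-v_{k-1}|+\tfrac12(|v_k|^2+|v_{k-1}|^2).$$
By (5) and (7), the sequence $v_k-v_{k-1}$ has norm at most $2\eta\|g\|+\|\Delta P\|\le3\sqrt{\eta S}$. Together with (11), this bounds the norm of the sequence $\delta_k-\delta_{k-1}$ by $C\sqrt S$. Also,
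$$|\delta_{n-1}|\le|v_{n-1}|\le\eta|g_{n-1}|+|\Delta P_{n-1}|+|P_n|\le C\sqrt{\eta E},$$
and hence $|g_n|\le C\sqrt{E/\eta}$. Substituting these estimates into
$$\|\delta\|^2=\langle g_n,\delta_{n-1}\rangle-\sum\langle g_k,\delta_k-\delta_{k-1}\rangle,$$
we obtain
$$\eta\|\delta\|^2\le C\sqrt\eta\,E.\tag{12}$$

(4) As in [14], we use the trapezoidal rule:
$$f(y^n)-f(y^0)\le\sum\langle g_k,v_k\rangle+\frac12\sum\langle\delta_k,v_k\rangle+\frac1{12}\sum|v_k|^3.$$
By (6), the first sum is at most $-K_n-\frac7{10}S$. Since $P_0=0$, the second sum equals
$$\langle g_n,P_n\rangle-\sum\langle g_{k+1},\Delta P_k\rangle-\eta\sum\langle\delta_k,g_k\rangle.$$
Both $|g_n|$ and the norm of the sequence $g_{k+1}$ are at most $\|g\|+\|\delta\|$. By (7) and (12), the second sum is therefore at most
$$\sqrt{2\bar\omega K_nS}+\bar\omega S+C\eta^{1/4}E\le K_n+\tfrac9{10}S+C\eta^{1/4}E.$$
Using (11) for the third sum, we find
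$$f(y^n)-f(y^0)\le-\tfrac12K_n-\tfrac14S+CC_0^{-1/4}E,$$
where $C$ does not depend on $C_0$. For large $C_0$, this proves (10).

The remaining claims follow from $\sum_{k\ge0}D_k\le5/2$, $D_k\ge\zeta_0|v_k|^2$ and (7). □

### 2.2. Analysis of Convergence Rate

Define the *mass* of the method by $M=\sum_{j\ge1}\zeta_j/\omega_j$.

**Theorem 4.** *Let (9) hold, and let $0<\zeta_0\le\min\{1,\zeta_1,\dots,\zeta_m\}$. Then, for $0<\varepsilon\le1$,*
$$N(\varepsilon)\le C\big(\zeta_0\,\varepsilon^{-2}+M^{8/5}\zeta_0^{-11/5}\varepsilon^{-6/5}\big).\tag{13}$$

The proof applies the energy identity to the differences of the trajectory, in a time window where the steps are short.

**Proof of Theorem 4.** (1) Extend $g,v,p_j,q_j,P$ by zero to $k<0$. Then (5) holds on $\mathbb Z$. Put $\delta=\Delta g$ and $e=\Delta v$ on $\mathbb Z$. All these sequences are bounded by Theorem 3.

Let $\theta=\zeta_0/M$. The assumptions give $\alpha_0\le1/2$ and $M\ge1/(2\eta)$. Consequently,
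$$\theta\le\omega_j\quad(j\ge1),\qquad \theta\le2\eta\zeta_0\le2\sqrt{\eta\zeta_0}.\tag{14}$$
Let $\sigma=\gamma\theta$, where the small constant $\gamma$ will be fixed in step (3). Until then, constants do not depend on $\gamma$ or $C_0$. For an integer $l$, put
$$u_k=\frac1{\cosh\sigma(k-l)},\qquad w_k=u_k^5,\qquad (a,b)=\sum_{k\in\mathbb Z}w_k\langle a_k,b_k\rangle,\qquad \|a\|^2=(a,a).$$
We have $|\Delta w|\le C\sigma w$ and $|\Delta^2w|\le C\sigma^2w$. Shifting a sequence by one index changes its norm by a factor $1+O(\sigma)$. Summation by parts gives
$$|(\Delta a,b)|\le\|a\|\big((1+C\sigma)\|\Delta b\|+C\sigma\|b\|\big).\tag{15}$$
Introduce the quantities
$$B=\|e\|^2+\theta^2\|v\|^2,\qquad T=\sum_{j=0}^m\zeta_j\|\Delta q_j\|^2,\qquad Q=w_0+\sum_kw_k|v_k|^3.$$
The recursion $\Delta p_{j,k+1}=(1-\omega_j)\Delta p_{j,k}+\omega_je_k$ and (14) imply $\|\Delta p_j\|\le2\|e\|$ for small $\gamma$. Since $g=-\zeta_0v-\sum_{j\ge1}(\zeta_j/\omega_j)\Delta p_j$,
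$$\|g\|\le3M\sqrt B.\tag{16}$$

The differences $(\delta,e,\Delta p_j)$ also solve (5). The definition of $T$ and (7) give
$$\zeta_0\|e\|^2\le T,\qquad \eta\|\delta\|^2\le T,\qquad \|\Delta^2P\|\le\tfrac35\sqrt{\eta T}.\tag{17}$$
Apply (6) to the differences and sum with the weights $w_k$. After summation by parts, the kinetic term is at most $C\sigma M\|e\|^2$. Thus
$$(\delta,e)\le-\tfrac7{10}T+C\gamma\zeta_0B.\tag{18}$$

(2) The symmetry of the Hessian gives an opposite estimate. We use the identity
$$\langle2\delta_k+\Delta\delta_k,e_k\rangle=\Delta\langle\delta_k,v_k\rangle+\big[\langle\delta_k,v_{k+1}\rangle-\langle\delta_{k+1},v_k\rangle\big].$$
For $k\ge0$, expand $\delta_k$ and $\delta_{k+1}$ at $y^{k+1}$. The Hessian terms in the bracket cancel, so its modulus is at most $|v_k|^3+|v_{k+1}|^3$. For $k=-1$ the modulus is at most 1, and for $k<-1$ the bracket vanishes.

Two summations by parts and (16) give
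$$\Big|\sum_kw_k\,\Delta\langle\Delta g_k,v_k\rangle\Big|\le C\|g\|\big(\sigma\|e\|+\sigma^2\|v\|\big)\le C\gamma\zeta_0B.$$
Summing the identity with the weights and using (18), we obtain
$$\tfrac75T\le|(\Delta\delta,e)|+C\gamma\zeta_0B+CQ.\tag{19}$$

(3) We now estimate $(\Delta\delta,e)$. From (5),
$$\Delta e=-\eta\Delta\delta+\Delta^2P,\tag{20}$$
so $\|\Delta e\|\le C\sqrt{\eta T}$ by (17). For $k\ge0$, Taylor's formula gives
$$|\Delta^2\delta_k|\le|\Delta e_k|+C\big(|v_k|^2+|v_{k+1}|^2+|v_{k+2}|^2\big).$$
For negative $k$, the terms $\Delta^2\delta_k$ are bounded by $C$ and vanish when $k<-3$. Hence $\|\Delta^2\delta\|\le C\sqrt{T+Q}$. Applying (15) with $a=\delta$ and $b=\Delta\delta$, we get
$$\eta\|\Delta\delta\|^2\le C(\sqrt\eta+\gamma)(T+Q).$$
Insert this into (20), and apply (15) with $a=\delta$ and $b=e$. By (14) and (17),
$$|(\Delta\delta,e)|\le\tfrac35T+C(\eta^{1/4}+\gamma^{1/2})(T+Q).$$
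For large $C_0$ and small $\gamma$, inequality (19) now gives $\zeta_0\|e\|^2\le T\le C\gamma\zeta_0B+CQ$. Fix $\gamma$ so small that $C\gamma\le1/2$ here. Then
$$B\le2\theta^2\|v\|^2+CQ/\zeta_0.\tag{21}$$

(4) Put $A=\sum_ku_k^3|v_k|^2\ge\|v\|^2$. By the Cauchy–Schwarz inequality,
$$\sup_ku_k^4|v_k|^2\le\sum_k\big|\Delta(u_k^4|v_k|^2)\big|\le C\sum_ku_k^4(|v_k|+|v_{k+1}|)(|e_k|+\sigma|v_k|)\le C\sqrt{AB}.$$
Thus $Q\le w_0+CA^{5/4}B^{1/4}$. Young's inequality turns (21) into
$$B\le C\big(\theta^2A+\zeta_0^{-4/3}A^{5/3}+w_0/\zeta_0\big).\tag{22}$$

Let $n\ge1/\theta$ be an integer. By Theorem 3, the sum of $A$ over all centers $l$ is at most $C/(\theta\zeta_0)$. Choose $l\in[n/2,n]$ with $A\le C/(\theta\zeta_0n)$. For this center,
$$w_0\le Ce^{-c\theta n}\le C(\theta n)^{-5/3},\qquad \sum_{k=0}^nw_k\ge c/\theta.$$
From (16), (22) and $\zeta_0\le1$, we conclude that
$$\min_{0\le k\le n}|g_k|^2\le C\theta M^2B\le C\Big(\frac{\zeta_0}n+\frac{M^{8/3}}{\zeta_0^{11/3}n^{5/3}}\Big).$$
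This proves (13), because the second term in (13) is at least $1/\theta$. □

### 2.3. Optimal Parameters

**Proof of the upper bound in Theorem 1.** For $\nu\ge2$, choose
$$\zeta_j=C_0\nu^{-2(m-j)}\quad(0\le j\le m),\qquad \omega_j=\nu^{-1-2(m-j)}\quad(1\le j\le m).\tag{23}$$
The $j$th term of $\Phi$ is at least $C_0t$ on $[\omega_j/\nu,\nu\omega_j]$. These intervals cover $[\nu^{-2m},1]$, and $\zeta_0\ge C_0t$ for smaller $t$. Hence (9) holds. The mass is $M=C_0m\nu$.

Let $m_0=\lfloor\frac1{20}\ln(1/\varepsilon)\rfloor$. If $m\le m_0$, define $\nu$ by $m\nu^{4m+1}=\varepsilon^{-1/2}$. For small $\varepsilon$, we have $\nu\ge2$ and $\zeta_0=\sqrt{C_0M}\,\varepsilon^{1/4}\le1$. Theorem 4 gives
$$N(\varepsilon)\le C\sqrt M\,\varepsilon^{-7/4}\le C\sqrt m\,\varepsilon^{-\frac74-\frac1{16m+4}}=C\sqrt m\,\varepsilon^{-\frac{7m+2}{4m+1}}.$$
If $m>m_0$, use $m_0$ averages and give the others zero weight. Then $N(\varepsilon)\le C\sqrt{m_0}\,\varepsilon^{-7/4}$, which suffices. □

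**Proof of the upper bounds in Theorem 2.** For $m=1$, formulas (4) and (23) give $N(\varepsilon)=O(\varepsilon^{-9/5})$ with
$$\beta_2=\varepsilon^{-1/10}-1,\qquad h\asymp\varepsilon^{1/10},\qquad 1-\beta_1\asymp\varepsilon^{3/10}.$$

For Nesterov's method, take $h=\varepsilon^{1/6}/C_0^2$ and $\beta_1=\beta_2=1-h\varepsilon^{1/6}$. For small $\varepsilon$,
$$\omega_1\le\tfrac35,\qquad \zeta_0=\varepsilon^{1/6},\qquad \zeta_1\ge\frac1{4h},\qquad M\le\frac1h.$$
Therefore $\Phi(t)\ge\zeta_0+\zeta_1t^2\ge2\sqrt{\zeta_0\zeta_1}\,t\ge C_0t$. Both terms of (13) are $O(\varepsilon^{-11/6})$. □

### 2.4. Associated ODE

The following interpretation is not used in the proofs. The continuous analogue of (5) is
$$\zeta_0\dot y+\sum_{j=1}^m\zeta_j(\dot y-p_j)=-\nabla f(y),\qquad \dot p_j=\omega_j(\dot y-p_j).$$
It describes a point coupled by dampers to $m$ masses $\zeta_j/\omega_j$. An oscillation of frequency $t$ meets a friction between $\Phi(t)/2$ and $\Phi(t)$.

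Sustained motion with steps of length $t$ in a set of unit size has frequency at least of order $t$. It therefore loses energy at least of order $t^2\Phi(t)$ per step, while the discretization can create energy of order $t^3$. This explains (9). Damping requires mass, and mass costs a factor $\sqrt M$ in complexity. More averages supply the same damping with less mass.

## 3. Worst-Case Functions and Discussion

In this section, the parameters of (3) are arbitrary, and $\varepsilon$ is sufficiently small. Call $(f,y^0)$ *admissible* if $f$ is smooth and an absolute constant $C_*\ge1$ bounds its second and third derivatives everywhere, as well as the diameter of $\{f\le f(y^0)\}$. The constructions below determine $C_*$.

Passing to $C_*^{-4}f(C_*x)$ maps admissible pairs into $\mathcal G_{1,1}$. It changes $\eta$ and the tolerance by constant factors and preserves $\alpha_j,\omega_j$. It is thus enough to bound from below the worst-case number $N^*$ of iterations needed to reach $|g_k|\le\varepsilon$ on admissible pairs.

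Define
$$Z(t)=\zeta_0+\sum_{j=1}^m\zeta_j\min\{1,t/\omega_j\},\qquad \lambda(t)=tZ(t).$$
The function $\lambda$ is continuous and increasing, $\lambda(t)/t^2$ is nonincreasing, and $\lambda(1)=1/\eta$.

Let $W\ge0$ be a fixed smooth radial function that vanishes on a sufficiently large ball about the origin and equals $|x|^2$ outside a larger ball.

### 3.1. Quadratic and Linear Functions

**Lemma 1.** *(a) If $\eta\ge4$, then $N^*=\infty$.*

*(b) If $\lambda(1/n)\ge12\varepsilon$, then the method started at $0$ on the scalar function $f_0(x)=-2\varepsilon x+W(x)$ has $|g_k|=2\varepsilon$ for all $k\le n$.*

**Proof of Lemma 1.** (a) Take $f(x)=x^2/2$ and $y^0=1/2$. If $|y^k|=\max_{i\le k}|y^i|$, then $|P_k|\le2|y^k|$ by (8). Hence $|y^{k+1}|\ge(\eta-3)|y^k|\ge|y^k|$, and induction applies.

(b) Put $\sigma=1/n$ and $V_k=4\varepsilon(1+\sigma)^k/Z(\sigma)$. Note that $\sum_{j\ge0}\zeta_j\sigma/(\sigma+\omega_j)\ge Z(\sigma)/2$. As long as the iterates stay in $[0,1]$, induction gives
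$$0\le p_{j,k}\le\frac{\omega_j}{\omega_j+\sigma}V_k,\qquad 0\le v_k\le2\varepsilon\eta+\Big(1-\frac\eta2Z(\sigma)\Big)V_k\le V_k.$$
Since $\sum_{k<n}V_k\le12\varepsilon/\lambda(\sigma)\le1$, they stay there up to time $n$. □

### 3.2. Ravine Functions

As in [5], we prescribe a trajectory and fit a function to the gradients it requires. Here the trajectory must also start from rest, and the function must have a bounded sublevel set.

**Theorem 5.** *There is an absolute constant $C_1\ge1$ such that, for small $\varepsilon$ and every $t\in[\varepsilon^2,1]$:*

*(a) if $\lambda(t)=C_1\sqrt\varepsilon$, then $N^*\ge c\,\varepsilon^{-3/2}/t$;*

*(b) if $\lambda(t)\ge C_1\sqrt\varepsilon$, $Z(t)\le1$ and $\Phi(t)\le t$, then $N^*=\infty$.*

**Proof of Theorem 5.** Write $\lambda=\lambda(t)$. In case (a), put $r=\lambda$ and $\bar s=\lambda^{-3}$. In case (b), put $r=1$ and let $\bar s\ge2$ be arbitrary. In both cases,
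$$\sqrt\varepsilon\le\lambda\le r\le1,\qquad rt\ge\varepsilon^{5/2},\qquad 1/\eta\le\lambda/t^2\le\varepsilon^{-4}.\tag{24}$$
It suffices to show that $N^*\ge\bar s/t$. We work in a Hilbert space and pass to finite dimension at the end. Derivative bounds are needed only up to a fixed order.

(1) *The curve.* Fix a smooth function $\psi$, supported in $[0,5]$, with $\psi''>0$ on $(0,3]$. For $x\in[1,3]$ and $x'\le x$,
$$\min\{\psi(x)-\psi(x'),\ \psi'(x)-\psi'(x')\}\ge c\min\{1,x-x'\}.\tag{25}$$
Let $b(s)=(\psi(s-i))_{i\ge0}\in\ell^2$. Let $\rho$ be smooth and nondecreasing, with $\rho(\tau)=\tau$ for $\tau\le4$, and constant for $\tau\ge5$. The curve $\Gamma(\tau)=(\rho(\tau),b(\tau-3))$ has bounded derivatives and satisfies
$$|\Gamma(\tau)-\Gamma(\tau')|\ge c\min\{1,\tau-\tau'\}\qquad(\tau'<\tau).\tag{26}$$
For $\tau\le4$, this follows from the first coordinate. Otherwise, apply (25) to the coordinate $i$ with $\tau-3-i\in[1,2)$.

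Choose a smooth function $a$ with $a'>0$, $a(s)=e^s$ for $s\le1$, and $a'$ constant for $s\ge2$. Put
$$Y(s)=\big(\Gamma(ra(s)),\ r\,b(s-1)\big).$$
Then $|Y|\le C$ and $|Y^{(i)}|\le Cr$ for $i\ge1$. For $s\le1$, we have $Y(s)=re^s\mathbf n$, where $\mathbf n$ is the first basis vector.

(2) *The required gradients.* Define
$$v(s)=Y(s+t)-Y(s),\qquad p_j(s)=\sum_{l\ge1}\pi_{j,l}\,v(s-lt),\qquad \pi_{j,l}=\omega_j(1-\omega_j)^{l-1}.$$
Put $p_0=0$, $q_j=v-p_j$ and $G=-\sum_j\zeta_jq_j$, and let $K(s)$ be the corresponding kinetic term. These functions solve (5) on every grid of spacing $t$.

The distribution $\pi_j$ has mean $1/\omega_j$, so $|q_j^{(i)}|\le Crt\min\{1,t/\omega_j\}$. Also $p_j=\omega_j\big(Y-\sum_l\pi_{j,l}Y(\cdot-lt)\big)$, so $|p_j^{(i)}|\le C\min\{t,\omega_j\}$. It follows that, for $i\ge0$,
$$|G^{(i)}|\le Cr\lambda,\qquad |K^{(i)}|\le C\lambda,\qquad \sum_j\zeta_j|q_j|^2\le Ct^2\Phi(t).\tag{27}$$
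For $s\le0$, summing the geometric series gives
$$G(s)=-\Lambda Y(s),\qquad \Lambda=\sum_{j=0}^m\frac{\zeta_j(e^t-1)^2}{e^t-1+\omega_j}\asymp\lambda.$$

For $s\ge2$, consider the coordinate $i$ of the last block with $s-1-i\in[1,2)$. By (25), this coordinate of $v(s)-v(s-lt)$ is at least $crt\min\{1,lt\}$, and that of $v(s)$ is at least $crt$. The distribution $\pi_j$ puts mass at least $1/2$ on $l\ge1/(2\omega_j)$. Hence this coordinate of $-G(s)$ is at least
$$cr\lambda\ge cC_1^2\varepsilon>\varepsilon,\tag{28}$$
provided $C_1$ is large.

(3) *The start from rest.* Put $k_0=\lceil8t^{-1}\ln(1/\varepsilon)\rceil$ and $s_k=(k-k_0)t$. On the scalar function $-\Lambda u^2/2$, the method started at $u_0>0$ is increasing. By linearity, we can choose $u_0$ so that $u_{k_0}=r$.

The difference $\hat u_k=u_k-re^{s_k}$, together with the differences $\hat p_{j,k}$ of the averages, solves (5) with gradients $-\Lambda\hat u_k$. Its initial kinetic term is $\hat K_0=e^{2s_0}K(0)\le C\varepsilon^{16}$. By $\hat u_{k_0}=0$, concavity and (6),
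$$0\le\frac\Lambda2\hat u_0^2\le\sum_{k<k_0}(-\Lambda\hat u_k)\Delta\hat u_k\le\hat K_0-\hat K_{k_0}-\frac12\sum_{k<k_0}\hat D_k.$$
Now $\hat D_k\ge\eta\Lambda^2\hat u_k^2$ by (7). Using (24), we obtain
$$|\hat u_k|\le\varepsilon^5\quad(k\le k_0),\qquad \sum_j\zeta_j|\hat p_{j,k_0}|\le\sqrt{2\hat K_{k_0}/\eta}\le\varepsilon^5.\tag{29}$$

Prescribe $y^k=u_k\mathbf n$ for $k\le k_0$ and $y^k=Y(s_k)$ for $k\ge k_0$. The method follows this path from rest if it receives the gradients
$$g_k=-\Lambda y^k\quad(k<k_0),\qquad g_k=G(s_k)+\sum_{j\ge1}\zeta_j(1-\omega_j)^{k-k_0}\hat p_{j,k_0}\,\mathbf n\quad(k\ge k_0).\tag{30}$$
The last correction has norm at most $\varepsilon^5\le(rt)^2$. It does not affect the coordinate used in (28).

(4) *The values along the curve.* We choose a smooth function $\varphi$ equal to $-\Lambda r^2e^{2s}/2$ for $s\le0$.

In case (a), let $\varphi'=\langle G,Y'\rangle$.

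In case (b), divide (6) by $t$ and use (27). Since $\lambda\le t$ and $\Phi(t)\le t$,
$$|\langle G,Y'\rangle+K'|\le C\big(\lambda t+t\Phi(t)\big)\le Ct^2.$$
Let $\varphi'=(1-\vartheta)\langle G,Y'\rangle-\vartheta K'$, where the smooth function $\vartheta$ equals $0$ for $s\le0$ and $1$ for $s\ge1$.

In both cases,
$$|\varphi^{(i)}|\le Cr^3\quad(i\ge1),\qquad |\varphi'-\langle G,Y'\rangle|\le Cr^3t^2.\tag{31}$$
Moreover, $|\varphi|\le C$ for $s\le\bar s+C/r$. In case (a), this follows from $\bar s=r^{-3}$. In case (b), it follows from the boundedness of $K$.

(5) *The function.* Write $x=(\xi,\xi')$, where $\xi$ lies in the space of $\Gamma$. By (26), every $\xi$ within a small absolute distance $c_1$ of $\Gamma$ has a unique nearest point $\Gamma(\tau(\xi))$. Its parameter solves $\langle\xi-\Gamma(\tau),\Gamma'(\tau)\rangle=0$, and the $\tau$-derivative of the left side is at most $-c$. By the implicit function theorem, $\tau(\xi)$ is smooth, with derivatives bounded by absolute constants.

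Let $\chi$ be smooth, equal to $1$ near $0$, and zero on $[1/2,\infty)$. For $\tau=\tau(\xi)>0$, put $s=a^{-1}(\tau/r)$ and
$$F(x)=\varphi(s)+\langle G(s),x-Y(s)\rangle\,\chi\big(|x-Y(s)|^2/r^2\big).$$
For $0<\tau\le r$, the vector $x-Y(s)$ is orthogonal to $\mathbf n$, so $F=-\Lambda\tau^2/2$. We use this last formula also for $\tau\le0$.

Where $s\ge-1$, the derivatives of $s$ of order $i$ are $O(r^{-i})$. By (27) and (31), those of $F$ are $O(r^{3-i})$ for $1\le i\le3$. On the curve,
$$\nabla F(Y(s))=G(s)+\big(\varphi'-\langle G,Y'\rangle\big)\nabla s=G(s)+O(r^2t^2).$$
Multiply $F$ by $\chi(|\xi-\Gamma(\tau)|^2/c_1^2)$ and by a cutoff in $\tau$ that equals $1$ on $[-1,ra(\bar s)]$ and vanishes at distance $1$ from this interval. Extended by zero, the product $F_1$ is bounded by $C$, together with its first three derivatives.

For $k<k_0$, we have $\nabla F_1(y^k)=g_k$. For $0\le s_k\le\bar s$, the error $E_k=g_k-\nabla F_1(y^k)$ has norm at most $C(rt)^2$. By (26) and (29), each of these points $y^k$ is at distance at least $crt$ from all other points of the path. For a small absolute constant $c_2$, put
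$$f_1(x)=F_1(x)+\sum_{0\le s_k\le\bar s}\langle E_k,x-y^k\rangle\,\chi\Big(\frac{|x-y^k|^2}{(c_2rt)^2}\Big)+W(x).$$
The terms of the sum have disjoint supports and bounded derivatives up to order three, and $W$ vanishes near the path. Thus $\nabla f_1(y^k)=g_k$ whenever $s_k\le\bar s$. Since $|f_1-W|\le C$, the initial sublevel set has diameter at most $C$.

(6) Restrict $f_1$ to a finite-dimensional subspace containing these points and gradients. Add the function $f_0$ of Lemma 1 in one new variable. The resulting pair is admissible, and the two groups of variables evolve independently.

For $n=k_0+\lceil2/t\rceil$, we have
$$\lambda(1/n)\ge\frac{\lambda}{(nt)^2}\ge\frac{c\sqrt\varepsilon}{\ln^2(1/\varepsilon)}\ge12\varepsilon.$$
By Lemma 1, the new variable keeps the gradient norm above $\varepsilon$ for $k\le n$. After that, (28) does so as long as $s_k\le\bar s$. Hence $N^*\ge\bar s/t$. □

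### 3.3. Lower Bounds

**Proof of the lower bounds in Theorems 1 and 2.** (1) We may assume $N^*<\infty$. Then $\eta<4$ by Lemma 1, so there is $t_0\in(0,1)$ with $\lambda(t_0)=C_1\sqrt\varepsilon$. If $t_0<\varepsilon^2$, Lemma 1(b) with $n=\lfloor\varepsilon^{-2}\rfloor$ gives $N^*\ge\varepsilon^{-2}$, which is enough.

Otherwise, put $\mu=\lambda(t_0)/t_0^2>1/4$. Theorem 5(a) gives
$$N^*\ge c\sqrt\mu\,\varepsilon^{-7/4}.\tag{32}$$
If $\mu\ge\varepsilon^{-1/4}$, this again exceeds all the claimed bounds. Assume therefore that $\mu<\varepsilon^{-1/4}$. Put $t_1=1/(4\mu)$ and
$$\ell=\ln\frac{t_1}{t_0}=-\frac12\ln\big(16C_1\mu\sqrt\varepsilon\big)\ge\frac19\ln\frac1\varepsilon.\tag{33}$$
On $[t_0,t_1]$, we have $Z(t)\le\mu t\le1$. Theorem 5(b) then forces
$$\Phi(t)>t\qquad(t_0\le t\le t_1).\tag{34}$$

(2) Let $\tilde\omega_j=\max\{\omega_j,t_0\}$ and $\mu_j=\zeta_j/\tilde\omega_j$ for $0\le j\le m$. Then $\sum_j\mu_j=\mu$. For $x\ge\ln t_0$,
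$$e^{-x}\Phi(e^x)=H(x),\qquad H(x):=\sum_{j=0}^m\mu_j\,e^{-|x-\ln\tilde\omega_j|}.$$
We have $\tilde\omega_0=t_0$. Also $\max_j\tilde\omega_j>t_1$, because $\sum_j\mu_j\tilde\omega_j=1/\eta>1/4$. Thus at most $m-1$ of the points $\ln\tilde\omega_j$ lie strictly between $\ln t_0$ and $\ln t_1$.

Split $[\ln t_0,\ln t_1]$ into $m$ intervals of lengths $\ell_1,\dots,\ell_m\ge0$, inside each of which $H''=H$. The integral of $H$ over the $i$th interval equals $2\sinh(\ell_i/2)$ times its value at the midpoint. By (34) and Jensen's inequality,
$$2\mu=\int_{\mathbb R}H\ge2\sum_{i=1}^m\sinh\frac{\ell_i}2\ge2m\sinh\frac{\ell}{2m}.$$
Since $\sinh x\ge c\min\{1,x\}e^x$, relation (33) gives $\mu\ge c\,\bar m\,(\mu\sqrt\varepsilon)^{-1/(4m)}$. The factor $\bar m^{1/(4m+1)}$ is bounded, so
$$\mu\ge c\,\bar m\,\varepsilon^{-1/(8m+2)}.$$
Substitution into (32) completes the proof of Theorem 1. The case $m=1$ gives the first lower bound of Theorem 2.

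(3) Finally, let $m=1$ and $\beta_2\le\bar\beta$, so that $\omega_1\ge1/(1+\bar\beta)$. For small $\varepsilon$, the point $t=t_1/(1+\bar\beta)$ lies in $[t_0,t_1]$. By (34),
$$1<\frac{\Phi(t)}t\le\frac{\mu t_0}t+\frac{\mu t}{\omega_1}\le4(1+\bar\beta)\mu^2t_0+\frac14.$$
As $t_0=(C_1\sqrt\varepsilon/\mu)^{1/2}$, we obtain $\mu\ge c(\bar\beta)\,\varepsilon^{-1/6}$. Now (32) gives $N^*\ge c(\bar\beta)\,\varepsilon^{-11/6}$. □

## 4. Conclusions

The following results were proved for the class $\mathcal G_{L,R}$, with the start from rest and accuracy measured at the gradient evaluation points.

1. Within the range (2), freeing $\beta_2$ lowers the optimal exponent from $11/6$ to $9/5$. Every tuning that attains the smaller exponent has $\beta_2\to\infty$ as $\varepsilon\to0$.
2. For every $m$, the complexity of the family (3) is determined up to absolute constants. Its exponent is $(7m+2)/(4m+1)$.
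3. With $O(\ln(1/\varepsilon))$ averages, a deterministic linear recursion with constant coefficients needs $O(\varepsilon^{-7/4}\sqrt{\ln(1/\varepsilon)})$ iterations. Within (3), the logarithmic factor cannot be removed.

Three questions remain open.

1. The lower bounds use nonnegative weights. We do not know whether weights of both signs can improve the exponents.
2. The worst-case functions have growing dimension. The complexity in a fixed dimension may be smaller.
3. The parameters depend on $\varepsilon$, and the constants were not optimized. It would be useful to find a schedule that is efficient for all accuracies at once.
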